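\documentclass[graybox]{svmult}
\usepackage{amsmath}
\usepackage{mathrsfs}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{hyperref}

\begin{document}

\title*{Minimax regret of transfer pricing with a finite warehouse and an external market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax regret of transfer pricing}
\institute{}
\maketitle

\abstract{A manager coordinates production and sales divisions by posting transfer prices. Their costs are strongly convex and their revenues are strongly concave. Both are unknown and change arbitrarily over time. The excess supply is absorbed by a warehouse of capacity $B$ and by an external market with bid--ask spread $w$. How much profit per period must the manager lose against a planner who knows the future and has capacity $b\le B$? We show that the minimax loss per commodity is $\kappa w^2\theta^2/2$, up to a shift of $B$ by at most $\kappa w$. Here $\kappa$ is the smoothness constant of the dual function, and $\theta$ is the probability that a random walk with triangular steps on $[-b,b]$ exceeds $B-b$ before it becomes negative. For large $B$ the loss is asymptotic to $\kappa w^2b^2/(24B^2)$. The upper bound comes from an explicit deterministic algorithm which observes only the total excess supply. After one more shift by $\kappa w$, the lower bound holds even for a manager who knows the current functions and dictates the plans. Rules which read the price off the current stock, and trade only on overflow or shortage, lose asymptotically at least three times as much.}

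\section{Introduction}
Transfer prices allow a firm to coordinate its divisions without knowing their revenues and costs \cite{Hirshleifer1956}. Rokhlin and Ougolnitsky \cite{RO2021} learn such prices by running the SOLO FTRL algorithm \cite{Orabona2018} on the dual problem. For i.i.d.\ data they bound the average excess supply, and the average regret against the best balanced plan of each period, by quantities of order $T^{-1/4}$. Among the matters left open they list inventory and the external market. These affect the result substantially. If $q_t$ is the excess supply, then their prices $\lambda_t$ satisfy $\sum_{t\le T}q_t=-\lambda_{T+1}(\sum_{t\le T}\|q_t\|^2)^{1/2}$. So a positive price and persistent shocks produce a shortage of order $\sqrt T$, which no fixed warehouse can cover.

Once the manager has a warehouse, the comparator should have one too, since foresight is valuable mainly for deciding when to store. We give capacity $B$ to the manager and capacity $b\le B$ to a clairvoyant planner, charge both for external trades, and drop all statistical assumptions. What is the least loss per period that the manager can guarantee? The answer turns out to be a gambler's ruin probability. Let $U_j,U_j'$ be independent and uniform on $[0,1]$, and put
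\begin{equation}\label{theta}
S_k=\sum_{j=1}^k(U_j-U_j'),\qquad \theta(r)=\mathsf P(S\text{ exceeds }r\text{ before it becomes negative}),\quad r\ge0.
\end{equation}
Let $w$ be the spread of the external market and $\kappa$ the smoothness constant of the dual function. The minimax regret per period and commodity is
\begin{equation}\label{answer}
\frac{\kappa w^2}{2}\,\theta\Big(\frac{B-b}{b}\Big)^2\ \sim\ \frac{\kappa w^2b^2}{24B^2}\qquad(B\to\infty),
\end{equation}
up to a shift of $B$ by at most $\kappa w$. The shift does not depend on $B$ or $b$. It is the largest change that the price can make in the excess supply of one period.

The closest earlier results belong to Lyapunov optimization. For arbitrary inputs Neely \cite{Neely2010} obtains a loss of order $1/B$, with queues of size $B$, against policies with a fixed lookahead. Liang and Modiano \cite{Liang2017} study the trade-off between regret and queue length for constrained adversaries, and Qin et al.\ \cite{Qin2014} obtain a gap of order $1/B$ for lossless storage with i.i.d.\ data. These papers cover systems that we do not, and need no strong convexity. Inverse square laws for curved costs are known for stationary random inputs \cite{Berry2002,Neely2007,Qu2026}, and for a static problem finite queues suffice for a vanishing gap \cite{Yu2017}. The dynamic regret bounds of \cite{Chen2017} involve the variation of the data. Recent sharp results for storage concern either a fixed comparator policy from a parametric class \cite{Asgari2026}, or i.i.d.\ prices and a capacity proportional to the horizon \cite{Anunrojwong2026}. We know of no earlier determination of the minimax loss for arbitrary strongly convex data and a clairvoyant comparator with storage.

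Several of our tools are borrowed. The comparison with an offline optimum of smaller capacity goes back to \cite{Sleator1985}. The upper bound uses a work function \cite{Borodin1998}, updated by the clipping recursion known from total variation denoising \cite{Johnson2013}. We smooth it by a random perturbation of the argument, as is done for potentials in online learning \cite{Abernethy2014}. The lower bound is guided by the fact that the shadow price of a clairvoyant store rises only when the store is full and falls only when it is empty \cite{Cruise2019}. The new ingredients are the optimal perturbation, which brings in the walk (\ref{theta}), and a random firm which matches it.

Section \ref{sec:2} sets up the problem. Section \ref{sec:3} presents the algorithm and its regret bound (Theorem \ref{th:1}). In Section \ref{sec:4} we prove the lower bound (Theorem \ref{th:2}) and deduce the main result, a precise form of (\ref{answer}) (Theorem \ref{th:3}). It also shows that, in the minimax sense, full knowledge of the current revenues and costs is worth at most $2\kappa w$ units of capacity.

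Section \ref{sec:5} treats special cases. For $b=0$, which covers the comparator of \cite{RO2021}, we find the minimax regret without any shift, and a price linear in the stock attains it (Theorem \ref{th:4}). For $b>0$ the usual rules based on the current stock are asymptotically at least three times worse than (\ref{answer}) (Theorem \ref{th:5}).

\section{Dynamic problem with a warehouse} \label{sec:2}
We keep the notation of \cite{RO2021}. There are $d$ commodities, $m$ sales divisions with revenues $f_{t,i}:X_i\to\mathbb R$, and $n$ production divisions with costs $g_{t,i}:Y_i\to\mathbb R$. For a plan $z=(x,y)\in Z=\prod X_i\times\prod Y_i$ put
\[ F_t(z)=\sum_{i=1}^m f_{t,i}(x_i)-\sum_{i=1}^n g_{t,i}(y_i),\qquad \Delta z=\sum_{i=1}^n y_i-\sum_{i=1}^m x_i. \]

\begin{description}
\item[\bf Assumption 1.] The sets $X_i,Y_i\subset\mathbb R^d_+$ are nonempty, convex and compact.
\item[\bf Assumption 2.] The functions $f_{t,i}$ are continuous and $\sigma_i'$-strongly concave. The functions $g_{t,i}$ are continuous and $\sigma_i''$-strongly convex.
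\item[\bf Assumption 3.] The firm can sell any amount of each commodity externally at the price $\underline p\ge0$ and buy it at the price $\overline p=\underline p+w$, where $w>0$. Transfer prices lie in $[\underline p,\overline p]^d$, so that no division prefers the external market.
\end{description}
The dependence on $t$ is arbitrary. We put
\[ \kappa=\sum_{i=1}^m\frac1{\sigma_i'}+\sum_{i=1}^n\frac1{\sigma_i''}, \]
and write $[x]_\alpha^\beta$ for the projection of a number $x$ onto $[\alpha,\beta]$.

In period $t$ the manager posts a price vector $\lambda_t$. Each division maximizes its current profit, which results in the plan
\[ z_t=\widetilde z_t(\lambda_t),\qquad \widetilde z_t(\lambda)=\arg\max_{z\in Z}\big(F_t(z)+\langle\lambda,\Delta z\rangle\big). \]
The manager observes $q_t=\Delta z_t$ and chooses a net external purchase $u_t\in\mathbb R^d$ so that the stock satisfies
\[ Q_t=Q_{t-1}+q_t+u_t\in[0,B]^d,\qquad Q_0=0. \]
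The purchase costs $C(u_t)=\max\{\langle p,u_t\rangle:p\in[\underline p,\overline p]^d\}$, and the final stock is sold. The total profit is
\[ \Pi_T=\sum_{t=1}^T\big(F_t(z_t)-C(u_t)\big)+\underline p\langle\mathbf 1,Q_T\rangle. \]

The \emph{planner} knows all the functions in advance. Its profit $\Pi_T^*$ is the maximum of the same expression over all $z_t\in Z$ and $u_t$, with capacity $b$ in place of $B$. Define
\[ \mathscr R_T=\Pi_T^*-\Pi_T,\qquad \rho(B,b)=\limsup_{T\to\infty}\frac1{dT}\inf\sup\mathsf E\mathscr R_T. \]
The infimum is over all randomized rules of the manager. The supremum is over all sets and sequences of functions satisfying Assumptions 1 and 2 with the given $\sigma_i',\sigma_i''$.

We also consider an \emph{informed} manager, who learns $F_t$ at the start of period $t$ and then chooses any $z_t\in Z$ and any admissible $u_t$. The corresponding minimax regret is denoted by $\rho^\circ(B,b)$. Clearly, $\rho^\circ\le\rho$.

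Since $Q_T=\sum_t(q_t+u_t)$, we have $\Pi_T=\sum_t(F_t(z_t)+\underline p\langle\mathbf 1,\Delta z_t\rangle-w\langle\mathbf 1,u_t^+\rangle)$. Subtracting the linear function $\underline p\langle\mathbf 1,\cdot\rangle$ from all revenues and costs, we assume from now on that
\[ \underline p=0,\qquad \overline p=w. \]

For the upper bound we need only one property of the divisions. By strong concavity, the reaction $\widetilde x$ of the $i$-th sales division to $\lambda$ satisfies
\[ f_{t,i}(x)-f_{t,i}(\widetilde x)-\langle p,x-\widetilde x\rangle\le\langle\lambda-p,x-\widetilde x\rangle-\frac{\sigma_i'}2\|x-\widetilde x\|^2\le\frac{\|p-\lambda\|^2}{2\sigma_i'}. \]
The production divisions obey the analogous inequality. Summing, we get
\begin{equation}\label{smooth}
F_t(z)+\langle p,\Delta z\rangle\le F_t(z_t)+\langle p,q_t\rangle+\frac\kappa2\|p-\lambda_t\|^2,\qquad z\in Z,\ p\in\mathbb R^d.
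\end{equation}

\section{Pricing algorithm} \label{sec:3}
Fix $r\ge0$ and put $\delta=w\theta(r)$. For $a\in\mathbb R$ let $h(a)/w$ be the probability that the walk $a+S_k$, $k\ge0$, leaves $[0,r]$ to the right. Then $h=0$ on $(-\infty,0)$, $h=w$ on $(r,\infty)$, $h(0)=\delta>0$, and $h(r)=w-\delta$ by symmetry. Conditioning on the first step gives
\begin{equation}\label{harmonic}
h(a)=\int_{a-1}^a\varphi(s)\,ds,\quad a\in[0,r],\qquad\text{where}\quad\varphi(s)=\int_s^{s+1}h(s')\,ds'.
\end{equation}
In particular, $h$ is continuous on $[0,r]$.

The function $h$ is strictly increasing on $[0,r]$. Indeed, drive two walks from different points by the same steps. If the lower one exits to the right, then so does the upper one. With positive probability they exit on opposite sides: small negative steps first remove the lower walk alone, and positive steps then remove the upper one. Consequently $h(s)<h(s+1)$ on $[-1,r]$, and $\varphi$ increases from $\varphi(-1)=0$ to $\varphi(r)=w$.

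The algorithm treats each commodity separately, and we omit the commodity index. Start from $H_0\equiv0$, $Q_0=0$, $\lambda_1=h(r)$. After observing $q_t$ compute
\begin{align}
H_t(p)&=\big[H_{t-1}(p)+q_t+\kappa(p-\lambda_t)\big]_0^b,\qquad p\in[0,w],\label{alg1}\\
D_t(a)&=\int_{a-1}^aH_t(\varphi(s))\,ds+b(r-a)+\kappa\big(h(r)-h(a)\big),\qquad a\in[0,r],\label{alg2}\\
Q_t&=\big[Q_{t-1}+q_t\big]_{D_t(r)}^{D_t(0)},\qquad \lambda_{t+1}=h\big(D_t^{-1}(Q_t)\big).\label{alg3}
\end{align}
The external purchase is $u_t=Q_t-Q_{t-1}-q_t$. One can think of $H_t(p)$ as the stock of a virtual warehouse of capacity $b$, operated at the constant price $p$. It is a continuous, non-decreasing, piecewise linear function of $p$.

Since $0\le H_t\le b$,
\begin{equation}\label{mono}
D_t+\kappa h\ \text{ is non-increasing on }[0,r].
\end{equation}
So $D_t$ is continuous and strictly decreasing, and (\ref{alg3}) is well defined. The formula for $\lambda_{t+1}$ also holds for $t=0$, because $D_0(r)=0$. The stock lies between $D_t(r)\ge0$ and $D_t(0)\le(1+r)b+\kappa(w-2\delta)$.

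To analyze the algorithm, for $\lambda\in[0,w]$ put $\pi(\lambda)=[\lambda]_\delta^{w-\delta}$ and define $a(\lambda)\in[0,r]$ by $h(a(\lambda))=\pi(\lambda)$. Consider the linear operator
\[ (A\Gamma)(\lambda)=\Gamma(0)+\int_0^\lambda\int_{a(p)-1}^{a(p)}\Gamma'(\varphi(s))\,ds\,dp,\qquad\Gamma\in C^1[0,w], \]
and the functions $J_\mu(p)=(p-\mu)^2/2$.

\begin{lemma}\label{lem:1}
The operator $A$ fixes affine functions and preserves pointwise inequalities. If $\mu\in[\delta,w-\delta]$, then
\[ (AJ_\mu)'(\lambda)=\pi(\lambda)-\mu,\qquad (AJ_\mu)(\mu)=\delta^2/2. \]
\end{lemma}
\begin{proof}
The claim about affine functions is immediate. For $p\in(0,w)$ the set $\{s:h(s)<p<h(s+1)\}$ is an interval with endpoints $a(p)-1$ and $a(p)$. Also $\varphi'(s)=h(s+1)-h(s)$ a.e. By Fubini's theorem,
\[ (A\Gamma)(\lambda)=\Gamma(0)+\int_{-1}^r(\Gamma\circ\varphi)'(s)\,\omega(s)\,ds,\qquad \omega(s)=\left[\frac{\lambda-h(s)}{h(s+1)-h(s)}\right]_0^1. \]
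The function $\omega(s)=\mathsf P\big((1-U_1)h(s)+U_1h(s+1)<\lambda\big)$ is non-increasing. Hence $\omega(s)=\mathsf P(\zeta>s)$ a.e.\ for some random variable $\zeta\in[-1,r]$, whose law depends on $\lambda$ but not on $\Gamma$. Then $(A\Gamma)(\lambda)=\mathsf E\,\Gamma(\varphi(\zeta))$, so $A$ preserves inequalities.

The formula for $(AJ_\mu)'$ follows from (\ref{harmonic}). Integrating it, we get
\[ (AJ_\mu)(\mu)=\int_0^\mu(\pi(p)-p)\,dp=\delta^2/2.\quad\square \]
\end{proof}

Thus $A$ replaces $\lambda$ by a random price with mean $\lambda$. Equation (\ref{harmonic}) says that the variance of this price is the same for all $\lambda\in[\delta,w-\delta]$. This equalization is the reason why the random walk appears.

\begin{theorem}\label{th:1}
Let $b>0$, $r\ge0$ and $B\ge(1+r)b+\kappa w(1-2\theta(r))$. Then the algorithm (\ref{alg1})--(\ref{alg3}) is admissible, and for every sequence of revenue and cost functions and every $T$,
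\[ \frac{\mathscr R_T}d\le\frac{\kappa w^2}2\theta(r)^2\,T+w(B-b). \]
\end{theorem}
\begin{proof}
Admissibility was checked after (\ref{mono}).

(1) For each commodity define functions on $[0,w]$ by $\Gamma_0=0$ and
\begin{equation}\label{work}
\widehat\Gamma_t(p)=\Gamma_{t-1}(p)+pq_t+\kappa J_{\lambda_t}(p),\qquad
\Gamma_t(p)=\min_{p'\in[0,w]}\big(\widehat\Gamma_t(p')+b(p-p')^+\big).
\end{equation}
Clearly, $\Gamma_t\le\widehat\Gamma_t$. We claim that $\Gamma_t'=H_t$. If this holds for $t-1$, then $\widehat\Gamma_t$ is convex and continuously differentiable. Where $0\le\widehat\Gamma_t'(p)\le b$, the minimum in (\ref{work}) is attained at $p'=p$. Where $\widehat\Gamma_t'(p)<0$, it equals $\min\widehat\Gamma_t$. Where $\widehat\Gamma_t'(p)>b$, it equals $bp+\min_{p'}(\widehat\Gamma_t(p')-bp')$. Hence $\Gamma_t'=[\widehat\Gamma_t']_0^b=H_t$.

(2) Let $z_t^*,u_t^*,Q_t^*$ be the plans, purchases and stocks of the planner, and put
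\[ \Sigma_t=\sum_{j=1}^t\big(F_j(z_j^*)-C(u_j^*)-F_j(z_j)\big). \]
With $k$ denoting the commodity, we show by induction that
\begin{equation}\label{dual}
\Sigma_t+\langle p,Q_t^*\rangle\le\sum_{k=1}^d\Gamma_{t,k}(p_k),\qquad p\in[0,w]^d.
\end{equation}
For $t=0$ both sides vanish. For $p'\in[0,w]^d$ the induction hypothesis, (\ref{smooth}) and the inequality $\langle p',u_t^*\rangle\le C(u_t^*)$ give $\Sigma_t+\langle p',Q_t^*\rangle\le\sum_k\widehat\Gamma_{t,k}(p_k')$. Add $\langle p-p',Q_t^*\rangle\le b\sum_k(p_k-p_k')^+$ and minimize over $p'$ to obtain (\ref{dual}). For $p=0$ it yields
\begin{equation}\label{regretsum}
\mathscr R_T\le\sum_{k=1}^d\Big(\Gamma_{T,k}(0)+w\sum_{t=1}^Tu_{t,k}^+\Big).
\end{equation}

(3) Fix a commodity and put
\begin{gather*}
R(\lambda)=\int_0^\lambda\big(b(r-a(p))+\kappa(w-\delta-\pi(p))\big)\,dp,\\
\Psi_t(\lambda)=(A\Gamma_t)(\lambda)+R(\lambda)-\lambda Q_t,\qquad\Phi_t=\max_{\lambda\in[0,w]}\Psi_t(\lambda).
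\end{gather*}
By step (1), $\Psi_t'(\lambda)=D_t(a(\lambda))-Q_t$. Applying $A$ to the inequality $\Gamma_t\le\widehat\Gamma_t$, we get
\begin{equation}\label{drift}
\Psi_t(\lambda)+\lambda u_t\le\Psi_{t-1}(\lambda)+\kappa(AJ_{\lambda_t})(\lambda).
\end{equation}
By Lemma \ref{lem:1} the derivative of the right-hand side equals
\[ (D_{t-1}+\kappa h)(a(\lambda))-Q_{t-1}-\kappa\lambda_t. \]
It is non-increasing by (\ref{mono}) and vanishes at $\lambda=\lambda_t$ by (\ref{alg3}). So the right-hand side of (\ref{drift}) is maximal at $\lambda_t$, and it does not exceed $\Phi_{t-1}+\kappa\delta^2/2$.

The left-hand side of (\ref{drift}) takes the value $\Phi_t+wu_t^+$. This is clear if $u_t=0$. If $u_t>0$, then $Q_t=D_t(r)$, the function $\Psi_t$ is non-decreasing, and we take $\lambda=w$. If $u_t<0$, then $Q_t=D_t(0)$, the function $\Psi_t$ is non-increasing, and we take $\lambda=0$. Therefore
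\begin{equation}\label{potential}
\Phi_t+wu_t^+\le\Phi_{t-1}+\kappa\delta^2/2.
\end{equation}
Finally, $\Gamma_T(0)=\Psi_T(0)\le\Phi_T$ and $\Phi_0=R(w)\le w(B-b)$. It remains to sum (\ref{potential}) over $t$ and use (\ref{regretsum}). $\square$
\end{proof}

\section{Lower bound} \label{sec:4}
We construct a random firm in which the best price for the manager is a martingale, while the planner uses a price that depends on the future of this martingale. The resulting stock of the planner has to stay in $[0,b]$ without being revealed by the data.

The construction uses a lattice version of $h$. Fix $r\ge0$ and an integer $N\ge2$, and put $M=\lceil rN\rceil+2$. Let $S^N$ be the walk with steps $\lfloor NU_k\rfloor-\lfloor NU_k'\rfloor$. For $j\in\mathbb Z$ let $h_j/w$ be the probability that $j+S^N$ leaves $\{1,\dots,M-1\}$ to the right. Then $h_j=0$ for $j\le0$ and $h_j=w$ for $j\ge M$. The coupling of Section \ref{sec:3} gives $h_0<h_1<\dots<h_M$. Put
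\[ \varphi_i=\frac{h_{i+1}+\dots+h_{i+N}}N,\qquad \overline h_j=\frac{\varphi_{j-N}+\dots+\varphi_{j-1}}N=\mathsf E\,h_{j+S_1^N}. \]
By the Markov property, $\overline h_j=h_j$ for $1\le j\le M-1$.

The numbers $h_1/w$ and $\overline h_0/w$ are the probabilities that $(S_k^N)_{k\ge1}$ leaves $[0,M-2]$ and $[1,M-1]$, respectively, to the right. We have $S_k^N/N\to S_k$. Almost surely the walk $(S_k)_{k\ge1}$ leaves $[0,r]$ in finite time and never visits $0$ or $r$. Hence
\begin{equation}\label{vlimit}
v:=h_1\overline h_0\to w^2\theta(r)^2,\qquad N\to\infty.
\end{equation}

Consider the Markov chain on $\{h_0,\dots,h_M\}$ which moves from $h_j$ to $h_{j\pm1}$, with the probabilities that make it a martingale, and is absorbed at $0$ and $w$. We call the intervals
\[ I_i=(h_i,h_{i+N}),\qquad 1-N\le i\le M-1, \]
\emph{windows}, and put $\beta_i=(h_{i+N}-h_i)/N=\varphi_i-\varphi_{i-1}>0$. Note that $\sum_i\beta_i=w$. At a given moment let $\chi^i=1$ if the remaining trajectory, including the current position, visits $[h_{i+N},w]$ before $[0,h_i]$. Otherwise let $\chi^i=0$. These indicators are non-increasing in $i$. If the current position is outside $I_i$, then it determines $\chi^i$. The price of the planner will be
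\[ P=\sum_i\beta_i\chi^i\in[0,w]. \]
We write $\mathsf E_j$ for the expectation when the chain starts at $h_j$, and put
\[ W(p)=\frac1N\sum_{l=1}^{M-1}(h_l-p)^+. \]

\begin{lemma}\label{lem:2}
(i) We have $\mathsf E_jP=h_j$ for $0\le j\le M$, and $\mathsf E_j(P-h_j)^2=v$ for $1\le j\le M-1$.

(ii) Let $1\le j\le M-1$, and let the constants $\gamma^i\ge0$ vanish unless $h_j\in I_i$. If $h_{j'}$ and $P'$ are the position and the value of $P$ after one step, then
\[ \mathsf E_j\Big((P'-P)\sum_i\gamma^i\chi^i\Big)=\big(\mathsf E_jW(h_{j'})-W(h_j)\big)\sum_i\gamma^i, \]
and the first factor on the right is non-negative.
\end{lemma}
\begin{proof}
(i) By optional stopping, $\mathsf E_j\chi^i=[(h_j-h_i)/(N\beta_i)]_0^1$. So, for $0\le j\le M-1$,
\[ \beta_i\big(\mathsf E_{j+1}\chi^i-\mathsf E_j\chi^i\big)=\frac{h_{j+1}-h_j}N\,\mathbf 1\{j-N<i\le j\}. \]
Since $P=0$ at the position $h_0$, summation gives $\mathsf E_jP=h_j$. By the monotonicity of $\chi^i$ and the equality $\varphi_{-N}=0$,
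\[ P^2=\sum_i(\varphi_i^2-\varphi_{i-1}^2)\chi^i=\sum_i(\varphi_i+\varphi_{i-1})\beta_i\chi^i. \]
Therefore
\[ \mathsf E_{j+1}P^2-\mathsf E_jP^2=(h_{j+1}-h_j)(\overline h_{j+1}+\overline h_j). \]
The right-hand side equals $h_1^2+v$ for $j=0$, and $h_{j+1}^2-h_j^2$ for $1\le j\le M-2$.

(ii) The windows containing $h_j$ are those with $j-N<i<j$, and a step does not change their indicators. A step up can change only $\chi^j$, from $0$ to $1$. If it does, then by monotonicity $\chi^i=1$ for all these windows. A step down can change only $\chi^{j-N}$, from $1$ to $0$. If it does, then $\chi^i=0$ for all these windows. Hence
\[ (P'-P)\sum_i\gamma^i\chi^i=(P'-P)^+\sum_i\gamma^i. \]
Furthermore,
\[ \mathsf E_j(P'-P)^+=\mathsf P_j(j'=j+1)\frac{h_{j+1}-h_j}N=\mathsf P_j(j'=j-1)\frac{h_j-h_{j-1}}N. \]
The last expression equals $\mathsf E_jW(h_{j'})-W(h_j)$, because the terms of $W$ with $l\ne j$ are affine on $[h_{j-1},h_{j+1}]$. $\square$
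\end{proof}

All our lower bounds use the following quadratic firms with $d=1$. Given $\mu_t\in[0,w]$ and $|\xi_t|\le\Xi$, put $L=\Xi+(m+n)\kappa w$, $X_i=Y_i=[0,2L]$, $x^0=L/m$, $y_t^0=(L+\xi_t)/n$, and
\begin{equation}\label{quad}
f_{t,i}(x)=\mu_t(x-x^0)-\frac{\sigma_i'}2(x-x^0)^2,\qquad g_{t,i}(y)=\mu_t(y-y_t^0)+\frac{\sigma_i''}2(y-y_t^0)^2.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{quadprofit}
F_t(z)\le-\mu_t\alpha-\frac{\alpha^2}{2\kappa},\qquad\alpha=\Delta z-\xi_t.
\end{equation}
For $\lambda\in[0,w]$ the unconstrained reactions lie in $[0,2L]$. So for $z=\widetilde z_t(\lambda)$ we have $\alpha=\kappa(\lambda-\mu_t)$, and (\ref{quadprofit}) is an equality.

Put $\alpha_t=q_t-\xi_t$. For any numbers $\ell_t\in[0,w]$ we have $C(u_t)\ge\ell_tu_t=\ell_t(Q_t-Q_{t-1}-\xi_t-\alpha_t)$. Thus the profit of any manager, informed or not, satisfies
\begin{equation}\label{three}
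-\Pi_T\ge\sum_{t=1}^T\Big((\mu_t-\ell_t)\alpha_t+\frac{\alpha_t^2}{2\kappa}\Big)+\sum_{t=1}^T\ell_t(Q_t-Q_{t-1})-\sum_{t=1}^T\ell_t\xi_t.
\end{equation}

\begin{theorem}\label{th:2}
Let $b>0$, $r\ge0$, $T\ge1$. If $B\le(1+r)b$, then for every randomized pricing rule
\[ \sup\frac{\mathsf E\mathscr R_T}d\ge\frac{\kappa w^2}2\theta(r)^2\,T-wb. \]
If $B\le(1+r)b-\kappa w$, then the same bound, decreased by $\kappa w^2/2$, holds for every randomized rule of an informed manager.
\end{theorem}
\begin{proof}
Let $d=1$ until the last step.

(1) \emph{The clock.} We run the chain from $\mu_1=h_{M-1}$. A period may contain any number of its steps, including none. Each run is sampled in advance up to absorption, so that $\chi^i$ and $P$ are always defined. The windows carry weights $\gamma^i$, initially zero. Period $t$ starts at a position $\mu_t\in\{h_1,\dots,h_{M-1}\}$ and consists of three stages.
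\begin{itemize}
\item[(a)] The weight of each window $I_i$ containing $\mu_t$ is increased by $\kappa\beta_i$.
\item[(b)] While $\sum_i\gamma^i>b$, the chain makes a step, and the weights of the windows which do not contain the new position are set to zero. This stage ends at the latest on absorption. Let $\ell_t$ be the final position.
\item[(c)] If $\ell_t=0$ (resp., $\ell_t=w$), an independent run is started from $\mu_{t+1}=h_1$ (resp., $\mu_{t+1}=h_{M-1}$). Otherwise the current run is kept and $\mu_{t+1}=\ell_t$.
\end{itemize}
Only windows containing the current position can have positive weights.

Let $\mathscr F_0$ be generated by the randomization of the manager, and $\mathscr F_t$ by $\mathscr F_0$ and the steps made in the first $t$ periods. Let $P_t$ and $P_t'$ be the values of $P$ at the start of period $t$ and at the end of stage (b). The decision to make a step depends only on the previous steps. So, by the strong Markov property and Lemma \ref{lem:2}(i),
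\begin{equation}\label{moments}
\begin{gathered}
\mathsf E(\ell_t|\mathscr F_{t-1})=\mathsf E(P_t|\mathscr F_{t-1})=\mu_t,\qquad\mathsf E(P_t'|\mathscr F_t)=\ell_t,\\
\mathsf E\big((P_t-\mu_t)^2|\mathscr F_{t-1}\big)=v.
\end{gathered}
\end{equation}

(2) \emph{The firm.} Using the weights and indicators at the end of stage (b), define
\[ Q_t^*=\sum_i\gamma^i\chi^i+b\,\mathbf 1\{\ell_t=0\},\qquad Q_0^*=0. \]
At that moment the total weight is at most $b$, and it is zero after absorption. So $Q_t^*\in[0,b]$. We take the firm (\ref{quad}) with $\Xi=b+\kappa w$ and
\[ \xi_t=Q_t^*-Q_{t-1}^*-e_t,\qquad e_t=\kappa(P_t-\mu_t). \]
The plans $\widetilde z_t(P_t)$ have excess supply $\xi_t+e_t$, so without external trades they produce the stocks $Q_t^*$. They are thus available to the planner. By (\ref{quadprofit}) and (\ref{moments}),
\begin{equation}\label{planner}
\mathsf E\Pi_T^*\ge-\kappa vT/2.
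\end{equation}

Although $Q_t^*$ and $e_t$ depend on the future, $\xi_t$ does not. To see this, we check that throughout stage (b)
\begin{equation}\label{invariant}
Q_{t-1}^*+e_t=\eta+\sum_i\gamma^i\chi^i,
\end{equation}
where $\gamma^i,\chi^i$ have their current values and $\eta$ is determined by the steps already made. After stage (a) this holds with
\[ \eta=b\,\mathbf 1\{t>1,\ \ell_{t-1}=0\}-\kappa\mu_t+\kappa\sum_{i:\,\mu_t\notin I_i}\beta_i\chi^i. \]
A step does not change the indicator of a window with positive weight. If the step leaves this window, the indicator becomes known, and we move the term $\gamma^i\chi^i$ into $\eta$. This proves (\ref{invariant}).

At the end of stage (b) we get $\xi_t=b\,\mathbf 1\{\ell_t=0\}-\eta$. Hence $\xi_t$ and $F_t$ are $\mathscr F_t$-measurable. So is the stock $Q_t$ of either kind of manager.

(3) \emph{The second term of (\ref{three}).} Put $\nu=\sum_{t=1}^T\mathsf P(\ell_t=0)$. The difference $\ell_t-\mu_{t+1}$ equals $-h_1$ if $\ell_t=0$ and is non-negative otherwise. Since $\mathsf E\,\ell_tQ_{t-1}=\mathsf E\,\mu_tQ_{t-1}$,
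\begin{equation}\label{second}
\mathsf E\sum_{t=1}^T\ell_t(Q_t-Q_{t-1})=\mathsf E\sum_{t=1}^T(\ell_t-\mu_{t+1})Q_t+\mathsf E\,\mu_{T+1}Q_T\ge-Bh_1\nu.
\end{equation}

(4) \emph{The third term of (\ref{three}).} By the measurability of $\xi_t$ and (\ref{moments}), $\mathsf E\,\ell_t\xi_t=\mathsf E\,P_t'\xi_t$. Write
\begin{align*}
-P_t'\xi_t={}&P_te_t+\big(P_tQ_{t-1}^*-P_{t+1}Q_t^*\big)\\
&+(P_{t+1}-P_t')Q_t^*+(P_t'-P_t)(Q_{t-1}^*+e_t).
\end{align*}
The first summand has expectation $\kappa v$. The second telescopes to at least $-wb$. The third vanishes unless $\ell_t=0$: indeed, $P_{t+1}=P_t'$ if the run is kept, and $Q_t^*=0$ if $\ell_t=w$. On the event $\ell_t=0$ it equals $bP_{t+1}$, so its expectations sum to $bh_1\nu$.

In the fourth summand expand $P_t'-P_t$ into the increments of $P$ over the steps of stage (b). All terms are bounded, and the number of steps has finite expectation. Before each step we have (\ref{invariant}) with $\sum_i\gamma^i>b$, and the increment of $P$ has zero conditional mean. Lemma \ref{lem:2}(ii) therefore gives
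\[ \mathsf E\,(P_t'-P_t)(Q_{t-1}^*+e_t)\ge b\,\mathsf E\big(W(\ell_t)-W(\mu_t)\big). \]
We have $W\ge0$, $W(w)=W(h_{M-1})=0$, and $W(0)-W(h_1)=(M-1)h_1/N\ge rh_1$. Hence
\[ \mathsf E\sum_{t=1}^T\big(W(\ell_t)-W(\mu_t)\big)\ge\mathsf E\sum_{t=1}^T\big(W(\ell_t)-W(\mu_{t+1})\big)\ge rh_1\nu. \]
Altogether,
\begin{equation}\label{third}
-\mathsf E\sum_{t=1}^T\ell_t\xi_t\ge\kappa vT-wb+(1+r)bh_1\nu.
\end{equation}

(5) \emph{The first term of (\ref{three}).} For a pricing rule, $\alpha_t=\kappa(\lambda_t-\mu_t)$ is $\mathscr F_{t-1}$-measurable, so this term has non-negative expectation. Combining (\ref{three}), (\ref{planner}), (\ref{second}) and (\ref{third}), we obtain
\begin{equation}\label{total}
\mathsf E\mathscr R_T\ge\kappa vT/2-wb+\big((1+r)b-B\big)h_1\nu.
\end{equation}

For an informed manager the first term is at least $-\frac\kappa2\sum_t(\ell_t-\mu_t)^2$. The quadratic function $\psi(p)=(w-p)(h_{M-1}-p)$ vanishes at $w$ and $h_{M-1}$, and $\psi(0)-\psi(h_1)\le2wh_1$. So
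\[ \mathsf E\sum_{t=1}^T(\ell_t-\mu_t)^2=\mathsf E\sum_{t=1}^T\big(\psi(\ell_t)-\psi(\mu_t)\big)\le2wh_1\nu+w^2. \]
Thus (\ref{total}) holds with $B+\kappa w$ in place of $B$ and with the additional term $-\kappa w^2/2$. In both cases the coefficient of $h_1\nu$ is non-negative by hypothesis.

(6) For $d>1$ take sums over the commodities of independent copies of the functions (\ref{quad}). The profits split over the commodities. The above argument applies to each of them, if the other copies are included in $\mathscr F_0$. The random firm is independent of the manager's randomization, so the supremum over deterministic sequences is at least the average. It remains to let $N\to\infty$ and use (\ref{vlimit}). $\square$
\end{proof}

\begin{remark}
The firms in this proof belong to the class of \cite{RO2021} when the price level is high enough. Indeed, let $\underline p\ge2L\max_{i,j}\{\sigma_i',\sigma_j''\}$. Restoring the linear terms with slope $\underline p$ and adding constants, which do not affect the regret, we make the functions (\ref{quad}) non-decreasing, uniformly Lipschitz and zero at the origin.
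\end{remark}

\begin{remark}
Shocks of size $b$ are not essential. For any $\Xi\ge\kappa w$, the firms (\ref{quad}) with $|\xi_t|\le\Xi$ give the same long-run lower bounds, divided by $1+5\kappa w/\Xi$. To see this, deliver only the part $[\xi_t]_{-\Xi}^{\Xi}$ of the shock in period $t$. Deliver the rest, in portions of size at most $\Xi$, in extra periods where the parameter $\mu$ and the planner's price both equal $\ell_t$. The planner's stock stays in $[0,b]$ because $|e_t|\le\Xi$. Inequality (\ref{three}) is unchanged if $Q_t$ denotes the stock at the end of the block.

To count the extra periods, note that the total weight added in $T$ periods is at most $\kappa wT$, and each absorption erases a weight larger than $b$. So the increases of $Q^*$ sum to at most $2\kappa wT$, and $\sum_t|\xi_t|\le5\kappa wT$. There are thus at most $5\kappa wT/\Xi$ extra periods. Padding the last block with zero shocks makes their number deterministic.
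\end{remark}

It remains to describe $\theta$. This function is non-increasing, and $\theta(0)=1/2$. It is continuous, since the $S_k$, $k\ge1$, have no atoms. For a random walk with symmetric continuous steps of variance $\sigma^2$, the first negative value has mean $-\sigma/\sqrt2$ \cite[Sect.\,XVIII.5, Theorem 1]{Feller1971}. In our case $\sigma^2=1/6$.

Let $\tau$ be the exit time of $S$ from $[0,r]$, and let $\tau_-$ be the first time when $S$ is negative. Then $\mathsf ES_\tau=0$, and hence $\mathsf E(S_\tau-S_{\tau_-})=1/\sqrt{12}$. This difference is zero after an exit to the left, and lies in $(r,r+2]$ after an exit to the right. So
\begin{equation}\label{thetabound}
\frac1{\sqrt{12}\,(r+2)}\le\theta(r)\le\frac1{\sqrt{12}\,r}.
\end{equation}
Theorems \ref{th:1}, \ref{th:2} and (\ref{thetabound}) now give the main result.

\begin{theorem}\label{th:3}
Let $B\ge b>0$, and put $\Theta(x)=\frac{\kappa w^2}2\,\theta\big((x-b)^+/b\big)^2$. Then
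\[ \Theta(B)\le\rho(B,b)\le\Theta(B-\kappa w),\qquad\Theta(B+\kappa w)\le\rho^\circ(B,b)\le\rho(B,b). \]
In particular:
\begin{itemize}
\item[(i)] $\rho(b,b)=\kappa w^2/8$ and $\rho(B+2\kappa w,b)\le\rho^\circ(B,b)$;
\item[(ii)] if $b\to\infty$ and $B/b\to1+r$, then both $\rho$ and $\rho^\circ$ converge to $\kappa w^2\theta(r)^2/2$;
\item[(iii)] if $B>b+\kappa w$, then
\[ \frac{\kappa w^2b^2}{24(B+b+\kappa w)^2}\le\rho^\circ(B,b)\le\rho(B,b)\le\frac{\kappa w^2b^2}{24(B-b-\kappa w)^2}. \]
\end{itemize}
\end{theorem}

\section{Special cases} \label{sec:5}
\begin{example}
For $0<r\le1$, that is, for capacity ratios up to two, the answer is elementary. Differentiating (\ref{harmonic}) twice, we get $h''=w-2h$ on $(0,r)$. By symmetry, $h(a)-w/2$ is a multiple of $\sin(\sqrt2(a-r/2))$. The coefficient is determined by $h'(0+)=\varphi(0)=w(1-r/2)$. This gives
\[ \theta(r)=\frac12-\frac{2-r}{2\sqrt2}\tan\frac r{\sqrt2}. \]
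For large warehouses with $B/b=1$, $3/2$ and $2$, the minimax regret is therefore approximately $0.125\,\kappa w^2$, $0.046\,\kappa w^2$ and $0.020\,\kappa w^2$.
\end{example}

Now let $b=0$. The planner can still use the best balanced plan of every period, which is the comparator of \cite{RO2021}. The lower bound below uses exactly these plans. So the next theorem holds for that comparator as well, whenever balanced plans exist.

\begin{theorem}\label{th:4}
For all $B\ge0$,
\[ \rho(B,0)=\frac{((\kappa w-B)^+)^2}{8\kappa}. \]
With $\delta=(\kappa w-B)^+/(2\kappa)$, this value is attained by the coordinatewise rule
\[ \lambda_t=w-\delta-Q_{t-1}/\kappa,\qquad Q_t=[Q_{t-1}+q_t]_0^{\kappa(w-2\delta)}. \]
If $B\ge\kappa w$, this rule has $\mathscr R_T\le d\kappa w^2/2$ for every sequence and every $T$.
\end{theorem}
\begin{proof}
(1) We follow the proof of Theorem \ref{th:1}, with $\pi$ defined by the present $\delta$. For $b=0$ the functions $\Gamma_t$ in (\ref{work}) are constants, and (\ref{regretsum}) remains true. Put
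\[ \Psi_t(\lambda)=\Gamma_t+\kappa\int_0^\lambda(w-\delta-\pi(p))\,dp-\lambda Q_t,\qquad\Phi_t=\max_{[0,w]}\Psi_t. \]
Then $\Psi_t'(\lambda)=\kappa(\lambda_{t+1}-\pi(\lambda))$, and
\[ \Psi_t(\lambda)+\lambda u_t\le\Psi_{t-1}(\lambda)+\kappa J_{\lambda_t}(\lambda)=\Psi_{t-1}(\lambda_t)+\frac\kappa2(\lambda-\pi(\lambda))^2. \]
As before, $\Psi_t$ is non-decreasing if $u_t>0$ and non-increasing if $u_t<0$. This gives (\ref{potential}). Since $\Phi_0=\kappa w(w-2\delta)/2$, we get $\mathscr R_T/d\le\kappa\delta^2T/2+\kappa w^2/2$.

(2) For the lower bound it is again enough to take $d=1$. Put $\mu_1=w-\delta$. Draw $\ell_t\in\{0,w\}$ with conditional mean $\mu_t$, and put $\mu_{t+1}=\pi(\ell_t)$. Use the firm (\ref{quad}) with $\xi_t=\kappa(\mu_t-\ell_t)$. The plan $\widetilde z_t(\ell_t)$ is balanced, and its expected profit is $-\kappa\delta(w-\delta)/2$.

In (\ref{three}) the first term has non-negative expectation, and the third has expectation $\kappa\delta(w-\delta)T$. For the second, sum by parts as in (\ref{second}), with $Q_t-B/2$ in place of $Q_t$. Since $|\ell_t-\mu_{t+1}|=\delta$, its expectation is at least $-\delta BT/2-wB/2$. Hence
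\[ \mathsf E\mathscr R_T\ge\frac\delta2(\kappa w-\kappa\delta-B)T-\frac{wB}2=\frac{\kappa\delta^2}2T-\frac{wB}2.\quad\square \]
\end{proof}

For $d=1$ we call a rule \emph{stock-based} if
\[ \lambda_t=\Lambda(Q_{t-1}),\qquad Q_t=[Q_{t-1}+q_t]_0^B \]
for some function $\Lambda:[0,B]\to[0,w]$. This is the form that projected dual gradient descent and the drift-plus-penalty method \cite{Neely2010,Qin2014} take in our model. Nonlinear $\Lambda$ correspond to their mirror versions \cite{Kanoria2019}. For $b>0$ the memory kept in $H_t$ gives a definite advantage over all such rules.

\begin{theorem}\label{th:5}
Let $b>0$, $B\ge\kappa w/2$ and $k=\lceil B/b\rceil$. For every stock-based rule there is a sequence of functions such that
\[ \liminf_{T\to\infty}\frac{\mathscr R_T}T\ge\frac{\kappa w^2}{8(k+1)^2}. \]
As $B\to\infty$, the right-hand side is $(3+o(1))\rho(B,b)$.
\end{theorem}
\begin{proof}
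Put $\delta=w/(2k+2)$, so that the claimed bound is $\kappa\delta^2/2$. We use (\ref{quad}) with $\mu_t=\lambda_t$, which is known in advance because the rule is deterministic. Then $q_t=\xi_t$ and $F_t(z_t)=0$. The first period can bring the manager's stock to any level, while the planner sells the same amount and stays empty. By (\ref{quadprofit}), the price $\lambda_t\pm\delta$, if it lies in $[0,w]$, gives the planner the excess supply $\xi_t\pm\kappa\delta$ and the profit $\mp\kappa\delta\lambda_t-\kappa\delta^2/2$.

If $w-\Lambda(0)\ge\delta$, keep the manager's warehouse empty by taking $\xi_t=-\kappa\delta$. The manager pays $w\kappa\delta$ per period, and the planner balances the firm at the price $\lambda_t+\delta$. If $\Lambda(B)\ge\delta$, keep the warehouse full by taking $\xi_t=\kappa\delta$. The planner balances the firm at the price $\lambda_t-\delta$. In both cases the regret per period is at least $\kappa\delta^2/2$.

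Otherwise $\Lambda(0)-\Lambda(B)>2k\delta$, so $\Lambda(Q)-\Lambda(Q+B/k)>2\delta$ for some $Q$. Let the manager's stock alternate between $Q$ and $Q+B/k$ by taking $\xi_t=\pm B/k$. The planner uses the prices $\lambda_t\mp\delta$, and its stock alternates between $0$ and $B/k-\kappa\delta\in[0,b]$. In two periods it earns
\[ \kappa\delta\big(\Lambda(Q)-\Lambda(Q+B/k)\big)-\kappa\delta^2\ge\kappa\delta^2, \]
while the manager earns nothing. The last assertion follows from Theorem \ref{th:3}(iii). $\square$
\end{proof}

\section{Conclusion}
We added a finite warehouse and an external market to the transfer pricing model of \cite{RO2021}, and allowed the revenues and costs to change arbitrarily. Theorem \ref{th:3} expresses the minimax regret against a clairvoyant planner through the ruin probability (\ref{theta}). For large warehouses this regret is due to ignorance of the future: learning the current functions of the divisions does not change its limit.

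The following questions remain open.
\begin{itemize}
\item The shift $\kappa w$. Our bounds coincide for $b=0$, for $B=b$, and asymptotically for large warehouses. For fixed $B>b>0$ we do not know the exact value of $\rho(B,b)$.
\item Unknown parameters. Unlike SOLO FTRL, the algorithm needs an upper bound on $\kappa$, and it is tuned to one value of $b$. We do not know the cost of adapting to either.
\item Shared capacity. We gave each commodity its own warehouse. If the commodities compete for space, the work function no longer splits, and the optimal perturbation is unknown.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Abernethy2014} J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In \emph{Proc. 27th Conference on Learning Theory}, 2014.
\bibitem{Anunrojwong2026} J. Anunrojwong, A. Kumar, and R. Kumar. Trading with the STARS: algorithm design \& spectrum of fundamental limits for trading with storage. arXiv:2610.07285, 2026.
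\bibitem{Asgari2026} K. Asgari and M.J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.
\bibitem{Berry2002} R.A. Berry and R.G. Gallager. Communication over fading channels with delay constraints. \emph{IEEE Trans. Inform. Theory}, 48(5):1135--1149, 2002.
\bibitem{Borodin1998} A. Borodin and R. El-Yaniv. \emph{Online Computation and Competitive Analysis}. Cambridge University Press, 1998.
\bibitem{Chen2017} T. Chen, Q. Ling, and G.B. Giannakis. An online convex optimization approach to dynamic network resource allocation. arXiv:1701.03974, 2017.
\bibitem{Cruise2019} J. Cruise, L. Flatley, R. Gibbens, and S. Zachary. Control of energy storage with market impact: Lagrangian approach and horizons. \emph{Oper. Res.}, 67(1):1--9, 2019.
\bibitem{Feller1971} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
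\bibitem{Hirshleifer1956} J. Hirshleifer. On the economics of transfer pricing. \emph{J. Business}, 29(3):172--184, 1956.
\bibitem{Johnson2013} N.A. Johnson. A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. \emph{J. Comput. Graph. Statist.}, 22(2):246--260, 2013.
\bibitem{Kanoria2019} Y. Kanoria and P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. arXiv:1903.02764, 2019.
\bibitem{Liang2017} Q. Liang and E. Modiano. Network utility maximization in adversarial environments. arXiv:1712.08672, 2017.
\bibitem{Neely2007} M.J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. \emph{IEEE Trans. Inform. Theory}, 53(9):3095--3113, 2007.
\bibitem{Neely2010} M.J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.
\bibitem{Orabona2018} F. Orabona and D. P\'al. Scale-free online learning. \emph{Theoret. Comput. Sci.}, 716:50--69, 2018.
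\bibitem{Qin2014} J. Qin, Y. Chow, J. Yang, and R. Rajagopal. Online modified greedy algorithm for storage control under uncertainty. arXiv:1405.7789, 2014.
\bibitem{Qu2026} T. Qu and S.M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.
\bibitem{RO2021} D.B. Rokhlin and G.A. Ougolnitsky. SOLO FTRL algorithm for production management with transfer prices. arXiv:2107.12432, 2021.
\bibitem{Sleator1985} D.D. Sleator and R.E. Tarjan. Amortized efficiency of list update and paging rules. \emph{Comm. ACM}, 28(2):202--208, 1985.
\bibitem{Yu2017} H. Yu and M.J. Neely. A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths. arXiv:1701.04519, 2017.
\end{thebibliography}

\end{document}
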